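# The Memory Cost of Online, Embarrassingly Parallel MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online, embarrassingly parallel MCMC, a master machine reads samples from $M$ subposteriors as they arrive and writes out samples meant to represent their normalized product. We determine how the master's memory limits the accuracy of what it writes. Fix $M\ge2$, and suppose that each machine sends $T$ independent samples from a $\beta$-Hölder density on $[0,1]^d$ that is bounded away from zero. The master keeps $S\gtrsim\log T$ bits and writes polynomially many unweighted points. We prove that, for some bounded function, the average over these points has mean-squared error at least of order $T^{-1}+(TS)^{-2\beta/(2\beta+d)}$. When $\beta<d/2$ and $S>T^{2\beta/d}$, we prove a lower bound whose exponent depends on $M$. We match the bounds within a factor $\log^2T$, assuming $\beta\le2$ in the latter regime. Thus a master with polylogarithmic memory cannot improve on the exponent of Neiswanger, Wang and Xing, even for posterior probabilities of events. In contrast, if $\beta>d/2$ and points may carry a minus sign, $O(\log T)$ bits suffice for error $O(1/T)$.

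## 1. Introduction

Embarrassingly parallel Markov chain Monte Carlo (MCMC) divides a dataset among $M$ machines, draws $T$ samples from a subposterior on each, and combines the draws. Neiswanger, Wang and Xing [13] combine them through a product of density estimates, and bound its mean integrated squared error by $O(T^{-2\beta/(2\beta+d)})$. They also describe an online version, in which a master accepts or rejects samples while the chains are running. If each arriving sample serves as a proposal, this master needs to hold only $M$ points.

Their exponent is the usual one for density estimation. However, posterior samples are mainly used to compute averages, and an average over $T$ exact samples has mean-squared error $O(1/T)$. One might therefore hope for a much better online procedure.

There are two standard ways to limit such hopes. One can bound the information in the samples, but this ignores the online constraint. One can also bound the information in the final memory state of a streaming algorithm [8, 14]. This misses the fact that the master writes as it goes, so that its output can be far larger than its memory.

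We study all procedures that meet the following four criteria:

1. Each subposterior sample is read once, in the order in which it is generated.
2. At most $S$ bits are kept between arrivals.
3. The output consists of polynomially many unweighted points, which cannot be read back or deleted.
4. The output should give an accurate average for any bounded function, which the master is not told in advance.

We take independent samples from Hölder densities on the unit cube that are bounded away from zero, with $M$ and $d$ fixed. For $\log T\lesssim S\le T^{2\beta/d}$, we show that the best mean-squared error is $T^{-1}+(TS)^{-2\beta/(2\beta+d)}$, within a factor $\log^2T$. The exponent of [13] thus reappears, for a reason unrelated to density estimation. A small feature shared by all the subposteriors is $M$ times larger in their product. Copying the input reproduces the feature once, and we show that amplifying it with unweighted points requires memory.

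Below we (1) define the problem and its rate for all $S\ge\log T$, (2) give three combination procedures, (3) prove a Cramér–Rao type inequality for write-only output, which yields the lower bound, (4) bound the errors of the procedures, and (5) describe the case that remains open.

## 2. Online Combination

Fix $M\ge2$, $d\ge1$, $\beta>0$, $0<a<1<L$ and $A\ge2$. Constants $c,C>0$ depend only on these parameters and may change from line to line. Throughout, $T$ is sufficiently large.

Let $\mathcal P$ be the class of densities $p\ge a$ on $[0,1]^d$ whose derivatives of order less than $\beta$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Given subposteriors $p_1,\dots,p_M\in\mathcal P$, the full posterior is
$$\pi=\gamma/Z,\qquad \gamma=p_1\cdots p_M,\qquad Z=\textstyle\int\gamma\ge a^M .$$
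We write $\mu(g)$ for $\int g\,d\mu$.

In each of $T$ rounds, each machine in turn sends one independent sample. This gives a stream $X_1,\dots,X_n$ with $n=MT$. An *$S$-bit combiner* has a state $W_t\in\{0,1\}^S$, with $W_0$ fixed. At step $t$ it computes $W_t$ and emits a possibly empty list of points. Both are arbitrary measurable functions of $t$, $W_{t-1}$, $X_t$ and an independent random seed. The total number $K$ of emitted points may be random, and satisfies $1\le K\le T^A$.

Let $\widehat\pi$ be the empirical distribution of the emitted points. The *risk* of the combiner is
$$\sup_{p_1,\dots,p_M\in\mathcal P}\ \sup_{|g|\le1}\ \mathbb E\big(\widehat\pi(g)-\pi(g)\big)^2, \tag{2.1}$$
and $R(T,S)$ is the infimum of the risk over $S$-bit combiners. This is a standard measure of Monte Carlo error [1], and its reciprocal acts as an effective sample size. Since $g=\int_{-1}^1\mathbf 1\{g>u\}\,du-1$, restricting $g$ to indicators of events changes the risk by a factor of at most 4.

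We call $(T,S)$ *dense* if $S\le T^{2\beta/d}$ or $\beta\ge d/2$, and *sparse* otherwise. Define
$$
r(T,S)=\begin{cases}T^{-1}+(TS)^{-\frac{2\beta}{2\beta+d}}&\text{in the dense regime,}\\[4pt] \big(T^{M-1}\min(S,T)\big)^{-\frac{2\beta}{2\beta+(M-1)d}}&\text{in the sparse regime.}\end{cases}
$$
In the sparse regime, the second expression is at least as large as each term of the first. For $S\ge C\log T$, Theorems 5.4 and 5.7 show that
$$c\,r(T,S)\le R(T,S)\le C\,r(T,S)\log^2T,$$
where the upper bound assumes $\beta\le2$ in the sparse regime.

## 3. Combining Subposterior Samples with Limited Memory

Each of our procedures releases a sequence of measures whose sum $\widehat\gamma$ estimates $\gamma$. Section 4 converts these measures into points.

For a $d$th power $k$, divide the cube into cells $Q_1,\dots,Q_k$ of side $h=k^{-1/d}$. From $B$ samples of machine $m$ we form $\widehat p_m(\theta)=B^{-1}\sum_t\kappa(\theta,X_t)$, and we write $\bar p_m=\mathbb E\widehat p_m$. We use two kernels. Both satisfy
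$$|\kappa|\le Ck,\qquad \kappa(\theta,y)=0\ \text{ if }\ \|\theta-y\|_\infty>2h. \tag{3.1}$$

### 3.1. Unweighted sampling in the dense regime

Let $\kappa$ be the kernel of the $L_2$ projection onto functions that are polynomials of degree less than $\beta$ on each cell. On one cell $Q$, the estimate is determined by $O(1)$ running sums. Taylor's theorem, and Bernstein's inequality applied to those sums, give
$$\|\bar p_m-p_m\|_\infty\le Ch^\beta,\qquad \mathbb P\Big(\sup_Q|\widehat p_m-\bar p_m|>y\Big)\le Ce^{-c(B/k)\min(y,y^2)}. \tag{3.2}$$

The master watches a few cells until its estimates there are positive with high probability. It then releases their product and moves on. Below, $C_1$ is a large constant and $c_1$ is a small one.

> **Algorithm 1.** Let $k$ be the largest $d$th power not exceeding $\min\{(TS)^{d/(2\beta+d)},\,T/(2C_1\log T)\}$. Set $B=\lceil C_1k\log T\rceil$, $V=\lfloor T/B\rfloor$ and $s=\min(k,\lfloor c_1S/\log T\rfloor)$. Repeat $V$ times:
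>
> 1. Draw cell indices $x_1,\dots,x_s$ independently and uniformly.
> 2. Use the next $B$ rounds to compute $\widehat p_1,\dots,\widehat p_M$ on these cells.
> 3. Release the measure with density $\frac{k}{sV}\sum_{u=1}^s\mathbf 1_{Q_{x_u}}\prod_m(\widehat p_m)_+$, and discard the estimates.

### 3.2. Unweighted sampling in the sparse regime

Here $\beta\le2$, and we use the frequency polygon [16], whose kernel is
$$\kappa(\theta,y)=k\sum_x\Lambda_x(\theta)\mathbf 1\{y\in Q_x\}.$$
The $\Lambda_x\ge0$ are the multilinear interpolation weights of the cell centers, evaluated at the point of $[h/2,1-h/2]^d$ nearest to $\theta$. The bias is $O(h^\beta)$ on this smaller cube. It is $O(h^{\min(\beta,1)})$ on the remainder, which has volume $O(h)$. Hence
$$\|\bar p_m-p_m\|_1\le Ch^\beta. \tag{3.3}$$

Let $k$ be the smallest $d$th power that is at least $(T^{M-1}\min(S,T))^{d/(2\beta+(M-1)d)}$. In the sparse regime, $k\ge T$. Set $s=\lfloor\min(c_1S/\log T,\,T/2)\rfloor$.

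The master forms $\widehat p_1$ from the first $s$ samples of machine 1, and $\widehat p_2,\dots,\widehat p_M$ from the last $\lfloor T/2\rfloor$ rounds. It releases $\widehat p_1\cdots\widehat p_M$. This requires counts only for the at most $3^ds$ cells that equal or touch a cell containing one of those first $s$ samples.

### 3.3. Signed sampling

Our third procedure shows that the lower bound depends on criterion 3. A *signed combiner* attaches a sign to each emitted point, and $\widehat\pi(g)$ is the signed sum of $g$ divided by the signed count. We apply multilevel Monte Carlo [12] to a one-step correction of the kind used in functional estimation [2].

Assume $\beta>d/2$. Put $k_j=2^{jd}$ and $\epsilon_j=2^{-j\beta}$, and let $j^*$ be the first $j$ with $\epsilon_j^4\le1/T$. Set
$$B_j=\lceil k_j\epsilon_j^{-2}\rceil,\qquad V_j=\Big\lfloor \frac{T}{4(j+1)^2B_j}\Big\rfloor .$$
For $j\le j^*$ we have $B_j\le CT^{1/2+d/(4\beta)}$, so $V_j\ge1$. Also, $\sum_j2B_jV_j\le T$.

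For each $j=0,\dots,j^*$, the master repeats the following $V_j$ times. It draws a cell $Q$ uniformly from the grid with $k_j$ cells. From $B_j$ rounds it computes, on $Q$, the projection estimates $q_m$ and $q_m'$ of $p_m$ for the grids with $k_j$ and $k_{j-1}$ cells. Let $P_m$ be the empirical measure of machine $m$ over the next $B_j$ rounds. The master releases
$$\frac{k_j}{V_j}\mathbf 1_Q\big(\Gamma(q)-\Gamma(q')\big),\qquad \Gamma(q)=\sum_m\Big(\prod_{m'\ne m}q_{m'}\Big)P_m-(M-1)\prod_mq_m\,d\theta. \tag{3.4}$$
The term $\Gamma(q')$ is omitted when $j=0$. Each atom of $P_m$ is released on arrival, so it is never stored.

## 4. Method Complexity

To emit a nonnegative measure $\nu$ of mass $w$, the master writes $\lfloor Tw+U\rfloor$ independent draws from $\nu/w$, where $U$ is uniform on $[0,1]$. It emits a signed measure by treating its two parts separately. If the final signed count is below $a^MT$, it adds copies of a fixed point until the count reaches that level. The two unweighted procedures stop writing if they reach $T^2$ points.

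All stored sums are polynomially bounded in $T$. The released measures are Lipschitz in these sums, in total variation, with polynomially bounded constants. Keeping $O(\log T)$ bits per sum therefore changes the released measures by at most $1/T$ in total, and we ignore this rounding below.

For small $c_1$, the unweighted procedures fit in $S$ bits whenever $S\ge C\log T$. The signed procedure uses $O(\log T)$ bits. Each procedure makes $O(1)$ table updates per arrival and, by the mass bounds in Section 5.2, writes $O(T)$ points in expectation.

## 5. Theoretical Results

### 5.1. A lower bound for every unweighted combiner

We will bound how strongly the output can respond to small changes in the input density. In the next three lemmas, $X_1,\dots,X_n$ are i.i.d. from a density that gives each of $k\ge20$ cells probability at most $2/k$.

We assume $S\ge\log T$ and add a counter of emitted points to the state. The state then has at most $CS$ bits, and $K$ is a function of $W_n$. Unless stated otherwise, the seed is fixed.

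Cut the stream into *windows* of $\ell=\min(n,\lfloor k/20\rfloor)$ steps, the last possibly shorter, with endpoints $0=t_0<\dots<t_J=n$. A cell receives at most $2\ell/k\le0.1$ samples per window in expectation. Let $c_t$ be the index of the cell containing $X_t$.

While working in window $j$, write $W^\circ=W_{t_{j-1}}$. Let $N_t(x)$ count the arrivals in $Q_x$ during $(t_{j-1},t]$, and put
$$e_t(x)=\mathbb E[N_t(x)\mid W^\circ,W_t],\qquad \mathcal F_t=\sigma(W^\circ,W_{t-1},X_t,\dots,X_n).$$
Both $N$ and $e$ restart from zero in each window. The variables $W_t$ and $K$ are $\mathcal F_t$-measurable. By independence, every bounded function $H$ of $X_1,\dots,X_{t-1}$ satisfies
$$\mathbb E[H\mid\mathcal F_t]=\mathbb E[H\mid W^\circ,W_{t-1}]. \tag{5.1}$$

We begin by showing that the state can be informative about only $O(S)$ cells.

**Lemma 5.1.** *Let $0\le f_x\le\mathbf 1_{Q_x}$. For $t$ in window $j$, let $G_x=\sum_{t_{j-1}<u\le t}f_x(X_u)$ and $\rho=\mathbb E[G\mid W^\circ,W_t]-\mathbb EG$. Then*
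$$\mathbb E\sum_x\min(\rho_x^2,|\rho_x|)\le CS.$$

*Proof.* Condition on $W^\circ$, which is independent of the samples in the window. For fixed $\alpha\in[-1,1]^k$, the variable $y=\sum_x\alpha_xf_x(X_u)$ has $|y|\le1$ and $\mathbb Ey^2\le2\|\alpha\|^2/k$. Since $e^y\le1+y+y^2$,
$$\mathbb E\exp\big(\langle\alpha,G-\mathbb EG\rangle-0.1\|\alpha\|^2\big)\le1.$$
Now let $\alpha$ be $\rho$ clipped coordinatewise to $[-1,1]$. This vector takes at most $2^{CS}$ values, so the same expectation is at most $2^{CS}$. Jensen's inequality gives $\mathbb E[\langle\alpha,\rho\rangle-0.1\|\alpha\|^2]\le CS$. The result follows because $\alpha_x\rho_x=\min(\rho_x^2,|\rho_x|)\ge\alpha_x^2$. ∎

Cells that are known to have been hit several times are rarer still.

**Lemma 5.2.** *For every integer $i\ge1$,*
$$\Phi_i(t):=\mathbb E\sum_x\big(e_t(x)-i+0.8\big)_+\le C\min(S,\ell)\,(2\ell/k)^{i-1}.$$

*Proof.* Apply Lemma 5.1 with $f_x=\mathbf 1_{Q_x}$. We have
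$$(e_t(x)-0.2)_+\le(\rho_x-0.1)_+\le10\min(\rho_x^2,|\rho_x|),$$
so $\Phi_1\le CS$. Also $\Phi_1\le\ell$, because $\sum_xe_t(x)\le\ell$.

By (5.1), $e_t(x)$ is the conditional expectation of $e_{t-1}(x)+\mathbf 1\{c_t=x\}$ given $(W^\circ,W_t)$. Moreover, $c_t$ is independent of $e_{t-1}$. For $i\ge2$, Jensen's inequality therefore gives
$$\Phi_i(t)\le\Phi_i(t-1)+\tfrac2k\,\Phi_{i-1}(t-1).$$
Since $\Phi_i$ starts at zero and a window has at most $\ell$ steps, induction on $i$ finishes the proof. ∎

We can now prove the main inequality. Fix functions $0\le\psi_x\le\mathbf 1_{Q_x}$ and weights $w_x\in[0,1]$, and set
$$\widehat v_x=\widehat\pi(\psi_x),\qquad Y_x=\sum_{t\le n}\psi_x(X_t),\qquad \mathcal V=\sum_x\operatorname{Var}\widehat v_x .$$
The covariance of $\widehat v_x$ and $Y_x$ is the derivative of $\mathbb E\widehat v_x$ when the input density is tilted by $\psi_x$. When $\psi_x\approx\mathbf 1_{Q_x}$, these derivatives sum to about 1 for a combiner that copies its input. An accurate combiner needs a sum of about $M$.

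**Lemma 5.3.** *Let $i\in\{1,\dots,M-1\}$, and suppose that one of the following holds:*

*(a) $k\le20n$, $i=1$, and $D=Sn/k+\log T$;*

*(b) $k\ge20n$ and $D=\min(S,n)(n/k)^i+\log T$.*

*Then every $S$-bit combiner, randomized or not, satisfies*
$$\sum_xw_x\operatorname{Cov}(\widehat v_x,Y_x)\le(i+0.7)\sum_xw_x\,\mathbb E\widehat v_x+C\sqrt{D\mathcal V}.$$

*Proof.* The seed is independent of $Y$, and conditioning on it does not increase $\mathcal V$ on average. By Jensen's inequality we may therefore fix the seed. Write $\langle y,z\rangle_w=\sum_xw_xy_xz_x$.

We single out two kinds of arrivals. Call step $t$ *remembered* if $e_{t-1}(c_t)>i-0.7$. Call it *foretold* if $\lambda_t(c_t)>8/k$, where
$$\lambda_t(x)=\mathbb P(c_t=x\mid X_1,\dots,X_{t-1},K)=\mathbb P(c_t=x\mid W_{t-1},K).$$
The second kind is needed because the normalizer $K$ depends on the future. A step of either kind is *flagged*, and this event is $\mathcal F_t$-measurable. Split the contribution of window $j$ to $Y$ as $Y^j=F^j+U^j$, its flagged and unflagged parts.

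*Step 1: the flagged part is small.* We show that
$$\sum_j\mathbb E\|F^j\|^2\le CD. \tag{5.2}$$
Let $\lambda$ be the unconditional law of $c_t$. Every term of
$$\mathrm{KL}(\lambda_t\|\lambda)=\sum_x\Big[\lambda_t(x)\log\frac{\lambda_t(x)}{\lambda(x)}-\lambda_t(x)+\lambda(x)\Big]$$
is nonnegative, and a term with $\lambda_t(x)>8/k$ is at least $(\log4-1)\lambda_t(x)$. The chain rule for mutual information gives
$$\sum_t\mathbb E\,\mathrm{KL}(\lambda_t\|\lambda)\le\sum_tI(X_t;K\mid X_1,\dots,X_{t-1})\le A\log T.$$
So the expected number of foretold steps is at most $C\log T$.

Counting pairs of arrivals in the same cell shows that $\|F^j\|^2$ is at most the sum of $1+2N_{t-1}(c_t)$ over the flagged steps of the window. By (5.1), we may replace $N_{t-1}$ by $e_{t-1}$ when taking expectations.

The flagged steps that are not remembered then contribute at most $C\log T$ over all windows. For $e>i-0.7$ we have $1+2e\le C(e-i+0.8)$, so the remembered steps contribute at most $\frac Ck\sum_t\Phi_i(t-1)$. Lemma 5.2 now gives (5.2).

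*Step 2: an emitted point meets few unflagged arrivals in its own window.* Let $N'_t(x)$ count the arrivals in $Q_x$ during $(t_{j-1},t]$ that are not remembered. It is a function of $X_1,\dots,X_t$. Put $e'_t(x)=\mathbb E[N'_t(x)\mid W^\circ,W_t]$, so that $e'_t\le e_t$. By (5.1),
$$\mathbb E[N'_t(x)\mid\mathcal F_t]=e'_{t-1}(x)+\mathbf 1\{c_t=x,\ e_{t-1}(x)\le i-0.7\}\le\max\big(e'_{t-1}(x),\,i+0.3\big).$$
By induction on $t$, both $e'_t(x)$ and $\mathbb E[N'_t(x)\mid\mathcal F_t]$ are at most $i+0.3$.

Let $\mathcal H_t=\sigma(W^\circ,W_{t-1},X_t,K)$. It is contained in $\mathcal F_t$, and also in $\sigma(X_1,\dots,X_{u-1},K)$ for every $u>t$. Given $\mathcal H_t$, a later step therefore lands in $Q_x$ without being foretold with probability at most $8/k$. The remaining steps of the window contribute at most $8\ell/k\le0.4$, and so
$$\mathbb E[U^j_x\mid\mathcal H_t]\le i+0.7.$$

The contribution to $\widehat v$ of the points emitted at step $t$ is nonnegative and $\mathcal H_t$-measurable. Writing $\widehat v^{\,j}$ for the contribution of window $j$, we obtain
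$$\sum_j\mathbb E\langle\widehat v^{\,j},U^j\rangle_w\le(i+0.7)\sum_xw_x\mathbb E\widehat v_x. \tag{5.3}$$

In case (b) there is a single window, and
$$\mathbb E\langle\widehat v-\mathbb E\widehat v,Y\rangle_w\le\mathbb E\langle\widehat v,U^1\rangle_w+\sqrt{\mathcal V\,\mathbb E\|F^1\|^2}.$$
Together with (5.2) and (5.3), this proves case (b).

*Step 3: decoupling the windows in case (a).* Let $\mathcal G=\sigma(W_{t_0},\dots,W_{t_J})$. Each atom of $\mathcal G$ is a product of events, one for each window. Hence the windows are independent given $\mathcal G$, and the conditional law of window $j$ depends only on $W_{t_{j-1}}$ and $W_{t_j}$. Since $K$ is $\mathcal G$-measurable, the triples $(\widehat v^{\,j},F^j,U^j)$ are also independent given $\mathcal G$.

Put $\rho^j=\mathbb E[Y^j\mid\mathcal G]-\mathbb EY^j$, and decompose
$$Y-\mathbb EY=\xi+\sum_j\big(U^j-\mathbb E[U^j\mid\mathcal G]\big),\qquad \xi=\sum_j\rho^j+\sum_j\big(F^j-\mathbb E[F^j\mid\mathcal G]\big).$$
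The vector $\rho^j$ is a function of $(W_{t_{j-1}},W_{t_j})$ and has mean zero given $W_{t_0},\dots,W_{t_{j-1}}$. All the summands of $\xi$ are thus centered and mutually orthogonal.

We next bound $\rho^j$. Lemma 5.1 controls the coordinates with $|\rho^j_x|\le3$. Since $\rho^j_x\ge-0.1$, the other coordinates have $\rho^j_x>3$. Now $Y^j_x\le N'_{t_j}(x)+F^j_x$, and $e'_{t_j}(x)\le1.3$ by Step 2. On these coordinates, therefore,
$$\rho^j_x\le3(\rho^j_x-2)\le3\,\mathbb E[F^j_x\mid\mathcal G].$$
It follows that $\mathbb E\|\rho^j\|^2\le CS+9\,\mathbb E\|F^j\|^2$. Since $J\le80n/k$, (5.2) gives $\mathbb E\|\xi\|^2\le CD$. Hence $\mathbb E\langle\widehat v,\xi\rangle_w\le C\sqrt{D\mathcal V}$.

Finally, conditional independence and nonnegativity give
$$\mathbb E\big\langle\widehat v,\,U^j-\mathbb E[U^j\mid\mathcal G]\big\rangle_w=\mathbb E\big\langle\widehat v^{\,j},\,U^j-\mathbb E[U^j\mid\mathcal G]\big\rangle_w\le\mathbb E\langle\widehat v^{\,j},U^j\rangle_w .$$
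Summing over $j$ and applying (5.3) proves case (a). ∎

To obtain the lower bound, we compare this response with the response of the true posterior.

**Theorem 5.4.** *In the setting of Section 2, for every $\beta>0$ and $S\ge\log T$,*
$$R(T,S)\ge c\,r(T,S).$$

*Proof.* Fix a combiner with risk $R$. Choose a smooth function $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^d$, such that $\int\psi^2\ge1-1/(10M)$. Let $\psi_x$ be its copy rescaled to $Q_x$. The value of $k$ is chosen below and tends to infinity with $T$.

Put $\epsilon=c_0k^{-\beta/d}$. For $\sigma\in[-1,1]^k$, give every machine the subposterior
$$p_\sigma\propto\exp\Big(\epsilon\sum_x\sigma_x\psi_x\Big),\qquad\text{so that}\qquad \pi_\sigma\propto\exp\Big(M\epsilon\sum_x\sigma_x\psi_x\Big).$$
For a small constant $c_0$, we have $p_\sigma\in\mathcal P$ and $p_\sigma\le2$. Also $\pi_\sigma=1+o(1)$, uniformly in $\theta$ and $\sigma$.

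Let $v_x=\pi_\sigma(\psi_x)$ and $b_x=\mathbb E_\sigma\widehat v_x-v_x$. Apply (2.1) to $g=\sum_x\eta_x\psi_x$, first for a fixed $\eta\in[-1,1]^k$ and then for independent random signs $\eta_x$. This gives
$$\Big|\sum_x\eta_xb_x\Big|\le\sqrt R,\qquad \mathcal V\le R. \tag{5.4}$$
Differentiating in the two exponential families gives
$$\frac{\partial b_x}{\partial\sigma_x}=\epsilon\big(\operatorname{Cov}_\sigma(\widehat v_x,Y_x)-M\operatorname{Var}_{\pi_\sigma}\psi_x\big).$$

Let $\operatorname{Av}$ denote the uniform average over $\sigma$. Take $w_x=1-\sigma_x^2$, so that $\operatorname{Av}w_x=2/3$. Integration by parts gives $\operatorname{Av}[w_x\,\partial b_x/\partial\sigma_x]=2\operatorname{Av}[\sigma_xb_x]$. Using (5.4) with $\eta=\sigma$, and $k\operatorname{Var}_{\pi_\sigma}\psi_x=\int\psi^2+o(1)$, we get
$$\operatorname{Av}\sum_xw_x\operatorname{Cov}_\sigma(\widehat v_x,Y_x)\ge\tfrac23(M-0.1)-o(1)-2\sqrt R/\epsilon .$$

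On the other hand, $v_x\le(1+o(1))/k$. By Lemma 5.3 and (5.4) with $\eta=w$, the left side is at most
$$(M-0.3)\big(\tfrac23+o(1)+\sqrt R\big)+C\sqrt{DR}.$$
The constant terms in the two bounds differ by $2/15$. Therefore
$$R\ge\frac{c}{k^{2\beta/d}+D}. \tag{5.5}$$

If $S\le T^{2\beta/d}$, let $k$ be the largest $d$th power not exceeding $(TS)^{d/(2\beta+d)}$. Then $k\le T$, and case (a) applies with $D\le Ck^{2\beta/d}$. So (5.5) gives $R\ge c(TS)^{-2\beta/(2\beta+d)}$.

In the sparse regime, let $k$ be the smallest $d$th power that is at least $20M(T^{M-1}\min(S,T))^{d/(2\beta+(M-1)d)}$. Then $k\ge20n$, and case (b) applies with $i=M-1$ and $D\le Ck^{2\beta/d}$. So (5.5) gives $R\ge c\,r(T,S)$.

It remains to prove $R\ge c/T$. This also covers the case $\beta\ge d/2$ and $S>T^{2\beta/d}$, where $r(T,S)\le2/T$. Let $p_2,\dots,p_M$ be uniform, and compare $p_1=1$ with $p_1=1+T^{-1/2}(\theta_1-\frac12)$. The two laws of the stream have Kullback–Leibler divergence at most $1/12$, while the posterior means of $\theta_1$ differ by $T^{-1/2}/12$. Le Cam's two-point bound gives the claim. ∎

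### 5.2. Risk of the three procedures

We first check that converting measures to points costs little.

**Lemma 5.5.** *Suppose that the total variation norms of the released measures have expected sum at most $C$, and that $\mathbb E(\widehat\gamma(g)-\gamma(g))^2\le\mathcal E$ for all subposteriors in $\mathcal P$ and all $|g|\le1$. Then the combiner of Section 4 has risk at most $C(\mathcal E+1/T)$.*

*Proof.* Let $\widetilde\gamma$ give mass $\pm1/T$ to each emitted point. A released part of mass $w$ is reproduced without bias, and it adds at most $2w/T$ to the conditional variance of $\widetilde\gamma(g)$. Since $Z\ge a^M$, the padding has mass at most $|\widetilde\gamma(1)-Z|+1/T$. After padding,
$$|\widehat\pi(g)-\pi(g)|\le a^{-M}\big(|\widetilde\gamma(g)-\gamma(g)|+|\widetilde\gamma(1)-Z|\big).$$
By Markov's inequality, an unweighted procedure reaches $T^2$ points with probability $O(1/T)$. Its squared error is at most 4 in that event. ∎

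Both unweighted procedures rely on the following variance bound.

**Lemma 5.6.** *Let $\widehat p_m$ use $B_m$ samples and a kernel satisfying (3.1), and put $\Pi=\prod_m(1+k/B_m)$. For all $\theta$ and all $|g|\le1$,*
$$\mathbb E\prod_m\widehat p_m(\theta)^2\le C\,\Pi,\qquad \operatorname{Var}\int g\prod_m\widehat p_m\le C\,\Pi/k.$$

*Proof.* We have $|\bar p_m|\le C$ and
$$\mathbb E\,\widehat p_m(\theta)\widehat p_m(\theta')=(1-B_m^{-1})\,\bar p_m(\theta)\bar p_m(\theta')+B_m^{-1}\,\mathbb E\,\kappa(\theta,X)\kappa(\theta',X).$$
The last term is $O(k/B_m)$, and it vanishes when $\|\theta-\theta'\|_\infty>4h$. Multiplying over the independent machines proves the first claim.

It also shows that the covariance of the products at $\theta$ and $\theta'$ is $O(\Pi)$ for nearby pairs, which have measure $O(1/k)$. For all other pairs, the covariance is $O(\sum_mB_m^{-1})=O(\Pi/k)$. Integrating proves the second claim. ∎

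These two lemmas give upper bounds that match Theorem 5.4 within a factor $\log^2T$.

**Theorem 5.7.** *In the setting of Section 2, let $S\ge C\log T$, and suppose that $(T,S)$ is dense or $\beta\le2$. Then*
$$R(T,S)\le C\,r(T,S)\log^2T.$$

*Proof.* In the dense regime, use Algorithm 1. By (3.2) and $p_m\ge a$, a large $C_1$ makes every estimate positive except with probability $T^{-2M-1}$. The products are always bounded by $CT^M$. We may therefore drop the positive parts, at a cost of $O(1/T)$ in mean square. The bias is then $O(h^\beta)$.

Given the samples of one repetition, the $s$ variables $k\int_{Q_{x_u}}g\prod_m\widehat p_m$ are independent. They have mean $\int g\prod_m\widehat p_m$ and second moment at most $\int\prod_m\widehat p_m^2$. Here $\Pi\le C$, so by Lemma 5.6 their average has variance at most $C/s+C/k\le C/s$. The expected released mass is $O(1)$ by the same lemma.

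Averaging over the $V$ independent repetitions and applying Lemma 5.5, we find that the risk is at most
$$C\Big(k^{-2\beta/d}+\frac{k\log T}{sT}+\frac1T\Big)\le C\Big((TS)^{-\frac{2\beta}{2\beta+d}}\log^2T+\Big(\frac{\log T}T\Big)^{2\beta/d}+\frac{\log T}T\Big).$$
If $\beta\ge d/2$, the middle term is at most the last. Otherwise $S\le T^{2\beta/d}$, and the middle term is at most the first.

In the sparse regime, use Section 3.2. The expected mass is $O(1)$, and by (3.3) the squared bias is $O(k^{-2\beta/d})$. Since $k\ge T\ge s$, Lemma 5.6 bounds the variance by $C(k/T)^{M-1}/s$. By the choice of $k$ and $s$, both terms are at most $C\,r(T,S)\log T$. Lemma 5.5 completes the proof. ∎

Lastly, we show that for smooth enough subposteriors, signs remove the need for polynomial memory.

**Theorem 5.8.** *In the setting of Section 2, if $\beta>d/2$, there is a signed combiner with $O(\log T)$ bits and risk at most $C/T$.*

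*Proof.* Use Section 3.3. Given $q$, the measure $\Gamma(q)$ has mean density
$$G(q)=\prod_mq_m+\sum_m(p_m-q_m)\prod_{m'\ne m}q_{m'} .$$
This is the first-order Taylor expansion of $\prod_mp_m$ about $q$. Hence
$$|G(q)-\gamma|\le C\Delta^2(1+\Delta)^{M-2}\qquad\text{wherever }\max_m|q_m-p_m|\le\Delta. \tag{5.6}$$
The function $G$ is affine in each of the independent estimates $q_m$, so $\mathbb EG(q)=G(\mathbb Eq)$. The means of the levels therefore telescope. By (3.2) and (5.6), the bias of $\widehat\gamma(g)$ is $O(\epsilon_{j^*}^2)=O(T^{-1/2})$.

Consider one repetition at a level $j\ge1$. Let $\Delta$ be the largest error of any $q_m$ or $q'_m$ on $Q$. By (3.2), $\mathbb E\Delta^u\le C_u\epsilon_j^u$ for every fixed $u\ge1$. Put
$$H=k_j\int_Qg\,d\big(\Gamma(q)-\Gamma(q')\big).$$
Given $Q$, $q$ and $q'$, the mean of $H$ is $O(\Delta^2(1+\Delta)^{M-2})$ by (5.6). The coefficient of each $P_m$ in $\Gamma(q)-\Gamma(q')$ is $O(\Delta(1+\Delta)^{M-2})$ on $Q$. So the conditional variance of $H$ is at most $C(k_j/B_j)\Delta^2(1+\Delta)^{2M-4}$.

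Thus $\mathbb EH^2\le C\epsilon_j^4$. The coefficient of $d\theta$ obeys the same bound as that of $P_m$, so level $j$ releases expected total variation $O(\epsilon_j)$. Both estimates also hold for $j=0$, where all the moments involved are bounded.

The repetitions are independent, and $2\beta>d$. Therefore
$$\operatorname{Var}\widehat\gamma(g)\le C\sum_j\frac{\epsilon_j^4}{V_j}\le\frac CT\sum_j(j+1)^2\,2^{-j(2\beta-d)}\le\frac CT .$$
Lemma 5.5 completes the proof. ∎

## 6. Scope

Theorems 5.4 and 5.7 determine $R(T,S)$ within a factor $\log^2T$ for every $S\ge C\log T$ when $\beta\le2$ or $\beta\ge d/2$. This includes all $\beta$ when $d\le4$. It also includes $\beta=2$, the smoothness matching the bandwidth schedule of [13], in every dimension. When $2<\beta<d/2$ and $S>T^{2\beta/d}$, the lower bound holds but we do not prove a matching upper bound. We do not track how the constants depend on $M$ and $d$.

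The lower bound extends to any larger class of densities, and to any class of MCMC samplers that includes independent sampling. The densities $p_\sigma$ are actual subposteriors: take a uniform prior, and let each machine observe one success of a Bernoulli variable with parameter $p_\sigma(\theta)/2$. The upper bounds use independent samples, known smoothness and the condition $p_m\ge a$.

The master sees only samples, in their original order. Workers that sort their draws or send density values fall outside the model. The test functions in the lower bound vary on a fine scale, so the bound does not rule out better rates for smooth summaries such as the posterior mean.

## 7. Related Work

The closest work is [13], which is the source of both the online version and the exponent studied here. Miroshnikov and Savelev [11] refine its integrated-error analysis, and Wang et al. [18] replace its kernels by partition trees. Wang and Dunson [17] give a rejection sampler that accepts $M$ fresh draws when they nearly agree, with acceptance rate of order $h^{(M-1)d}$. Carlotti, Liu and Yao [5] estimate expectations under a product by regression. With their full discrepancy map, the leading mean-squared error has order $T^{-4/(4+(M-1)d)}$. Theorem 5.7 gives a faster rate on $\mathcal P$ for $\beta=2$ once $S$ is a positive power of $T$. To our knowledge, no lower bound in terms of the master's memory was previously known.

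For discrete distributions, Yan et al. [19] prove that a sampler for $p^M$ that is exact for every $p$ must see its output label $M$ times. Lemma 5.3 rests on a related intuition. It applies to approximate output, to any polynomial number of dependent draws, and to bounded memory. Draper and Saad [7] prove space lower bounds for online sampling from known distributions, where the competing resource is entropy.

Memory limits have been studied for distribution testing [4, 8] and for one-pass nonparametric regression [14]. In those problems the answer is read from the final state. Theorem 5.4 cannot in general be deduced from a bound of that kind for one fixed expectation. Indeed, when $\beta>d/2$, Theorem 5.8 and a running sum estimate any fixed $\pi(g)$ with error $O(1/T)$ and $O(\log T)$ bits.

Several tools in our proof are borrowed. Cutting time into windows is the Borodin–Cook method for write-only output [3], which Dinur [9] applied to finding many collisions. Lemma 5.1 is a selection inequality of the type used in [15]. The integration by parts in Theorem 5.4 is the fingerprinting argument of [10]; see also [6]. The new ingredient is Lemma 5.3.

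## 8. Discussion and Future Work

In the model of Section 2, a master that holds $O(M)$ samples at $O(\log T)$ bits per coordinate has risk at least of order $(T\log T)^{-2\beta/(2\beta+d)}$. No choice of kernel, bandwidth or acceptance rule can give it a better exponent than that of [13]. With unweighted output, the ordinary Monte Carlo rate $1/T$ requires $\beta\ge d/2$ and $\Omega(T^{d/(2\beta)})$ bits. With signed output, $O(\log T)$ bits suffice for $\beta>d/2$.

It remains to remove the factor $\log^2T$, to find the rate in the sparse regime for $\beta>2$, and to decide how much is gained by several passes over the stream.

## References

1. S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, *Importance sampling: intrinsic dimension and computational cost*, Statistical Science 32 (2017).
2. P. J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā A 50 (1988).
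3. A. Borodin and S. Cook, *A time-space tradeoff for sorting on a general sequential model of computation*, SIAM Journal on Computing 11 (1982).
4. C. L. Canonne and J. Q. Yang, *Simpler distribution testing with little memory*, arXiv:2311.01145.
5. P. Carlotti, S. Liu and Y. Yao, *Product Monte Carlo: expectation under a product of densities*, arXiv:2610.12702.
6. T. T. Cai, Y. Wang and L. Zhang, *Score attack: a lower bound technique for optimal differentially private learning*, preprint, 2023.
7. T. L. Draper and F. A. Saad, *Space-entropy lower bounds for random sampling*, arXiv:2607.14503.
8. I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao, *Communication and memory efficient testing of discrete distributions*, arXiv:1906.04709.
9. I. Dinur, *Tight time-space lower bounds for finding multiple collision pairs and their applications*, EUROCRYPT, 2020.
10. C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, *Robust traceability from trace amounts*, FOCS, 2015.
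11. A. Miroshnikov and E. Savelev, *Asymptotic properties of parallel Bayesian kernel density estimators*, arXiv:1611.02874.
12. M. B. Giles, *Multilevel Monte Carlo path simulation*, Operations Research 56 (2008).
13. W. Neiswanger, C. Wang and E. Xing, *Asymptotically exact, embarrassingly parallel MCMC*, arXiv:1311.4780; UAI, 2014.
14. M. Quan and Z. Lin, *Optimal one-pass nonparametric estimation under memory constraint*, arXiv:2208.08668.
15. D. Russo and J. Zou, *Controlling bias in adaptive data analysis using information theory*, AISTATS, 2016.
16. D. W. Scott, *Frequency polygons: theory and application*, Journal of the American Statistical Association 80 (1985).
17. X. Wang and D. B. Dunson, *Parallelizing MCMC via Weierstrass sampler*, arXiv:1312.4605.
18. X. Wang, F. Guo, K. A. Heller and D. B. Dunson, *Parallelizing MCMC with random partition trees*, arXiv:1506.03164.
19. X. Yan, K. Liu, Z. Chen, K. Kawaguchi and C. H. Lee, *Exact probability powering from samples alone at the collision scale*, arXiv:2612.47133.
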